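# The Price of Dependent Edge Selection in Time-Averaged Gossip Localization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ravazzi, Frasca, Tempo, and Ishii proved that gossip localization recovers the least-squares estimate by local time-averaging, provided that edges are drawn independently and uniformly. We determine what is lost when the edges remain equally frequent but independence is dropped. If the edges are visited in a fixed cyclic order and the gain is $\gamma\in(0,1)$, the worst loss factor over networks of maximum degree $d$ is exactly $1+\frac{\gamma^2}{(1-\gamma)^2}\cot^2\frac{\pi}{d}$. This holds both for the least-squares cost and for the mean-square error under white noise. For Markov selection with uniform stationary law and second singular value below one, we bound the loss independently of the network. We find the exact worst-case cost when the transition matrix is also symmetric and positive semidefinite. In contrast, either kind of dependence can reverse the outcome of gossip opinion dynamics.

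## I. Introduction

Gossip algorithms driven by noisy data typically keep oscillating, and their output has to be smoothed. Ravazzi, Frasca, Tempo, and Ishii [1] showed that time-averaging recovers the desired solution in three problems: relative localization, PageRank computation, and opinion dynamics. Their argument uses edge selections that are independent across time. Many networks, however, follow a repeating timetable or communicate in bursts.

In this work, we ask how far the independence assumption can be relaxed. Our main subject is localization from relative measurements [2]. The algorithm in [1] lets each node average over its own updates, with no common clock, and this feature makes an exact answer possible. All the schedules we consider use every edge equally often, so any loss is due to dependence alone.

A first class consists of round-robin schedules, under which the dynamics is a relaxed cyclic Kaczmarz iteration. On inconsistent systems such iterations approach a limit cycle [3], which shrinks to a weighted least-squares solution as the gain vanishes [4]. With independent selection, averaging is exact for general least-squares problems [5]. Recent comparisons of cyclic and random orders concern the speed of convergence [6], [7]. We instead determine the worst-case accuracy of the averaged limit, for every gain and every maximum degree $d$. At gain $1/2$, its mean-square error can be arbitrarily close to $1/\sin^2(\pi/d)$ times that of least squares, and is never larger. This factor is $2$ for $d=4$ and about $41$ for $d=20$. To our knowledge, neither the bound nor the matching examples were known.

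A second class consists of Markov schedules. Markovian sampling is known to bias stochastic approximation with constant gain [8], [9]. The closest work is by Huo, Chen, and Xie [9]. They expand the bias in powers of a small gain and, for reversible chains, bound its leading coefficient through the spectral gap, with problem-dependent constants. For localization, we give a bound that holds at every gain in $(0,1)$, needs no reversibility, and depends only on the gain and the second singular value of the chain.

Finally, we show that these guarantees do not extend to the gossip version, given in [1], of the Friedkin–Johnsen model [10].

The proofs use three classical tools: stationary solutions of random affine recursions [11], a discrete Wirtinger inequality [12], and Kantorovich-type efficiency bounds [13]. The extremal networks were suggested by the Hall effect, and their rotating schedule resembles the driving protocol of the lattice model in [14].

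### A. Paper outline

Section II describes the dynamics and two measures of loss. Section III presents the results, and Section IV lists open questions. The Appendices contain the ergodicity argument and the extremal construction.

### B. Notation and preliminaries

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected simple graph with $n\ge3$ nodes and arbitrarily oriented edges. The set of edges at node $i$ is $\mathcal E_i$, and $d_i=|\mathcal E_i|$. For $e=(i,j)$, the row $a_e^\top$ of the incidence matrix $A$ has entries $+1$ at $i$ and $-1$ at $j$. We put $L=A^\top A$ and $\Omega=I-\mathbf 1\mathbf 1^\top/n=A^\dagger A$. The orthogonal projector onto $\ker A^\top$ is $\Pi$. Norms are Euclidean or spectral, except for the Frobenius norm $\|\cdot\|_F$.

Let $C_i$ be the orthogonal projector of $\mathbb R^{\mathcal E}$ onto the zero-sum vectors supported on $\mathcal E_i$. Let $S_i$ be the diagonal matrix with entries $A_{ei}$, $e\in\mathcal E$. Since each edge has two endpoints, for all vectors $u_i$,

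$$\sum_i S_i^2=2I,\qquad \Big\|\sum_iS_iu_i\Big\|^2\le2\sum_i\|u_i\|^2. \tag{1}$$

Throughout, $\gamma\in(0,1)$ is the gain and $\beta=\gamma/(1-\gamma)$.

## II. Gossip localization under fair schedules

The nodes have unknown positions $s\in\mathbb R^{\mathcal V}$ and fixed measurements $b=As+\eta$. The least-squares estimate is $x^\star=A^\dagger b$, with residual $\Pi b$. Given a sequence of edges $\theta(k)$, the algorithm of [1] starts from $x(0)=0$ and sets

$$x(k+1)=x(k)+\gamma\,\delta(k)\,a_{\theta(k)},\qquad \delta(k)=b_{\theta(k)}-a_{\theta(k)}^\top x(k). \tag{2}$$

The output $\tilde x_i(k)$ of node $i$ is the mean of $x_i(\ell+1)$ over the times $\ell<k$ with $\theta(\ell)\in\mathcal E_i$. For independent uniform selections, $\tilde x(k)\to x^\star$ almost surely [1, Theorem 2].

We call the schedule *fair* if it is an irreducible Markov chain on $\mathcal E$, independent of $b$, whose transition matrix $Q$ is doubly stochastic. Independent selection is the case $Q=\mathbf 1\mathbf 1^\top/|\mathcal E|$. A *round-robin* schedule repeats one ordering of $\mathcal E$, so that $Q$ is a cyclic permutation matrix.

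**Lemma 1 (Ergodicity under fair schedules).** *Under a fair schedule, $\tilde x(k)$ converges almost surely to a deterministic linear function $\hat x$ of $b$. Moreover, there exist $f\in\ker A^\top$ and vectors $y_i\in\mathbb R^{\mathcal E}$ such that, with $v_i=S_if$ and $w_i=C_iy_i$,*

$$y_i=Q^\top(y_i+\gamma v_i), \tag{3}$$

$$\rho:=b-A\hat x=f+\sum_iS_iw_i. \tag{4}$$

The proof is in Appendix A. There, $y_i(e)$ and $f_e$ are the stationary means of $x_i(k)$ and $\delta(k)$ given $\theta(k)=e$. Note that $A^\top f=0$ means $C_iv_i=v_i$ for all $i$.

We compare $\hat x$ with $x^\star$ in two ways. The *cost ratio* $R_{\rm cost}$ is the least $R\ge1$ such that

$$\|b-A\hat x\|^2\le R\,\|b-Ax^\star\|^2\quad\text{for all } b.$$

For white noise, meaning that $\eta$ has mean zero and covariance $\sigma^2I$ with $\sigma>0$, the *error ratio* is

$$R_{\rm mse}=\frac{\mathbb E\|\Omega(\hat x-s)\|^2}{\mathbb E\|\Omega(x^\star-s)\|^2}.$$

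The matrix $\Omega$ removes the common translation, which relative measurements cannot determine. The denominator equals $\sigma^2\operatorname{tr}L^\dagger$.

**Lemma 2 (Cost and covariance).** *Define the matrix $T$ by $Tb=A(\hat x-x^\star)$. If $R_{\rm cost}<\infty$, then under white noise $\Omega(\hat x-s)$ has mean zero and covariance at most $R_{\rm cost}\,\sigma^2L^\dagger$. Moreover,*

$$R_{\rm mse}=1+\frac{\|A^\dagger T\|_F^2}{\operatorname{tr}L^\dagger}\le R_{\rm cost}. \tag{5}$$

*Proof.* The decomposition $\rho=\Pi b-Tb$ is orthogonal, so $\|Tb\|^2\le(R_{\rm cost}-1)\|\Pi b\|^2$. Hence $T=T\Pi$ and $\|T\|^2\le R_{\rm cost}-1$. It follows that

$$\Omega(\hat x-s)=A^\dagger\eta+A^\dagger T\Pi\eta.$$

The two terms are uncorrelated, because $A^\dagger\Pi=0$. The covariance is therefore $\sigma^2A^\dagger(I+TT^\top)(A^\dagger)^\top$. The claims follow from $A^\dagger(A^\dagger)^\top=L^\dagger$. ∎

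## III. The price of dependence

### A. Round-robin schedules

Our main result consists of the following bound and the matching construction.

**Theorem 1 (Guarantee for round-robin schedules).** *If all degrees are at most $d$, where $d\ge2$, then every round-robin schedule satisfies*

$$R_{\rm mse}\le R_{\rm cost}\le1+\beta^2\cot^2\frac\pi d.$$

*Proof.* The schedule induces a cyclic order on each $\mathcal E_i$. For $w$ in the range of $C_i$ and $e\in\mathcal E_i$, let $(U_iw)(e)$ be the value of $w$ at the next edge of $\mathcal E_i$. Since $v_i$ vanishes outside $\mathcal E_i$, equation (3) gives $(U_i-I)w_i=\gamma v_i$.

On the range of $C_i$, the map $U_i$ is orthogonal with eigenvalues $e^{2\pi\mathrm ip/d_i}$, $1\le p<d_i$. Define

$$J_i=\tfrac12(U_i+I)(U_i-I)^{-1}$$

on this range, and $J_i=0$ on its orthogonal complement. The corresponding eigenvalues are $-\frac{\mathrm i}2\cot(\pi p/d_i)$. Thus $J_i$ is skew-symmetric, and

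$$w_i+\tfrac\gamma2v_i=\gamma J_iv_i,\qquad \|J_i\|\le\tfrac12\cot\frac\pi d. \tag{6}$$

Substituting into (4) and using (1), we obtain

$$\rho=(1-\gamma)f+\gamma Kf,\qquad K=\sum_iS_iJ_iS_i. \tag{7}$$

The matrix $K$ is skew-symmetric, and $\|K\|\le\cot(\pi/d)$ by (1) and (6).

Since $\Pi f=f$ and $\Pi\rho=\Pi b$, equation (7) gives $\Pi b=(1-\gamma)(I+\beta\Pi K\Pi)f$. Also $Tb=-(I-\Pi)\rho=-\gamma(I-\Pi)Kf$. Therefore

$$T=\mathcal T(\Pi,K):=-\beta(I-\Pi)K\Pi\,(I+\beta\Pi K\Pi)^{-1}. \tag{8}$$

The inverse exists and has norm at most one, because $\Pi K\Pi$ is skew-symmetric. It also commutes with $\Pi$. Hence $\|Tb\|\le\beta\cot(\pi/d)\|\Pi b\|$. We conclude by $\|\rho\|^2=\|\Pi b\|^2+\|Tb\|^2$ and Lemma 2. ∎

In particular, on a ring every order recovers $x^\star$ up to a translation. For every larger degree, the bound is sharp.

**Theorem 2 (Extremal networks).** *Let $d\ge3$, $\gamma\in(0,1)$, and $\varepsilon>0$. For all sufficiently large $N$, there exist a connected $d$-regular bipartite graph on $2N$ nodes and a round-robin schedule with the following property. Under white noise, every estimate $\check x$ such that*

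$$\liminf_k x_i(k)\le\check x_i\le\limsup_kx_i(k)\quad\text{for all } i \tag{9}$$

*satisfies*

$$\mathbb E\|\Omega(\check x-s)\|^2\ge\Big(1+\beta^2\cot^2\frac\pi d-\varepsilon\Big)\,\mathbb E\|\Omega(x^\star-s)\|^2 .$$

*Since $\hat x$ satisfies (9), the constant in Theorem 1 is the supremum of both $R_{\rm mse}$ and $R_{\rm cost}$.*

The proof is in Appendix B. Its idea is that (7) has the form of Ohm's law in a magnetic field, with resistance $1-\gamma$ and a skew term $\gamma K$. Suppose that every node has $d$ neighbors in equally spaced directions and contacts them in rotating order. Then $K$ turns a uniform flow through a right angle and multiplies it by $\cot(\pi/d)$. On a long cylinder, noise circulating around the cylinder is discarded by least squares. The schedule converts this noise into a false slope along the axis, and the resulting errors accumulate.

**Remark 1 (Other averaging rules).** Condition (9) covers the limit of averaging on a global clock and the limit of the raw state at any fixed phase of the round. It also covers limits of convex averages in which the weight of each fixed time vanishes. None of these avoids the loss.

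**Remark 2 (Choice of the gain).** For $d\ge3$, the worst loss is at most $1+\varepsilon$ if and only if $\beta\le\sqrt\varepsilon\tan(\pi/d)$. The gain must then be $O(1/d)$, the scale of the step size used by the synchronous algorithm in [1, Proposition 2]. With independent selection, every $\gamma\in(0,1)$ gives the exact answer.

**Remark 3 (Typical orders).** If the order is drawn uniformly at random and then repeated, the mean of $R_{\rm mse}$ is at most $1+\beta^2(d-2)/3$. Indeed, permutation symmetry and the identity $\sum_{p=1}^{m-1}\cot^2(\pi p/m)=(m-1)(m-2)/3$ give $\mathbb E[J_i^\top J_i]=\frac{d_i-2}{12}C_i$. By (1), $\mathbb E[KK^\top]\preceq\frac{d-2}3I$. By (8), $\|A^\dagger T\|_F\le\beta\|A^\dagger K\|_F$, and (5) applies.

### B. Orders that change between rounds

The worst cost ratio remains of order $d^2$ even if an adversary chooses a new order in each round.

**Proposition 1 (Arbitrary rounds).** *Let all degrees be at most $d$. Let the schedule be any concatenation of permutations of $\mathcal E$, possibly depending on $b$. Then*

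$$\limsup_{k\to\infty}\|b-A\tilde x(k)\|^2\le\Big(1+\beta^2\cot^2\frac{\pi}{2d}\Big)\|b-Ax^\star\|^2.$$

*Proof.* Put $r=\Pi b$. By (2), step $k$ changes $\|x-x^\star\|^2$ by

$$2\gamma\delta(k)r_{\theta(k)}-2\gamma(1-\gamma)\delta(k)^2\le\beta\big(r_{\theta(k)}^2-(1-\gamma)^2\delta(k)^2\big).$$

Let $\delta^p\in\mathbb R^{\mathcal E}$ collect the values of $\delta(k)$ in round $p$. Summation gives $\|x(k)\|=O(\sqrt k)$ and

$$\frac1M\sum_{p<M}\|\delta^p\|^2\le\frac{\|r\|^2}{(1-\gamma)^2}+O(1/M). \tag{10}$$

In round $p$, node $i$ takes successive values $\xi_0,\dots,\xi_{d_i}$. Let $\mu_i^p$ be the mean of the $d_i$ midpoints $(\xi_{t-1}+\xi_t)/2$. The computation leading to (6) bounds the centered midpoints of any periodic sequence by its increments. Applied to the even extension of $\xi$, which has period $2d_i$, it gives

$$\sum_{t=1}^{d_i}\Big(\frac{\xi_{t-1}+\xi_t}2-\mu_i^p\Big)^2\le\frac14\cot^2\frac\pi{2d}\,\sum_{t=1}^{d_i}(\xi_t-\xi_{t-1})^2 .$$

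When $e=(i,j)$ is selected, the midpoint at $i$ minus the midpoint at $j$ equals $b_e-(1-\gamma)\delta^p_e$. By (1), it follows that

$$b-A\mu^p=(1-\gamma)\delta^p+h^p,\qquad\|h^p\|\le\gamma\cot\frac\pi{2d}\,\|\delta^p\|.$$

We average this identity over $p<M$ and apply $I-\Pi$. The term in $\delta^p$ tends to zero, because $\gamma A^\top\sum_{p<M}\delta^p=x(M|\mathcal E|)=O(\sqrt M)$. By telescoping, the average of $\mu^p$ differs from $\tilde x(M|\mathcal E|)$ by $O(M^{-1/2})$. An incomplete round also changes $\tilde x$ by $O(M^{-1/2})$. Thus (10) and the Cauchy–Schwarz inequality give

$$\limsup_k\|(I-\Pi)(b-A\tilde x(k))\|\le\beta\cot\frac\pi{2d}\,\|r\|.$$

The remaining component is $\Pi(b-A\tilde x(k))=r$. ∎

### C. Markov schedules

When consecutive selections are only partly correlated, the degree drops out of the bound.

**Theorem 3 (Network-independent guarantee).** *Consider a fair schedule with $\|Q-\mathbf 1\mathbf 1^\top/|\mathcal E|\|\le\lambda<1$.*

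1. *On every connected graph,*
$$R_{\rm mse}\le R_{\rm cost}\le1+\frac{4\gamma^2\lambda^2}{(1-\lambda^2)\big(1-(1-2\gamma)^2\lambda^2\big)}. \tag{11}$$
2. *If $Q$ is also symmetric and positive semidefinite, then*
$$R_{\rm cost}\le1+\frac{\gamma^2\lambda^2}{(1-\lambda)(1-\lambda+2\gamma\lambda)}. \tag{12}$$
3. *For every $\gamma$ and $\lambda$, there are schedules as in item 2 on rings whose cost ratios tend to the right side of (12).*

At $\gamma=1/2$, the right side of (11) is $1/(1-\lambda^2)$. The quotient of the fractions in (12) and (11) is $(1+\lambda)(1+\lambda-2\gamma\lambda)/4$. Hence, for $\gamma\le1/2$, item 1 gives the worst excess cost within a factor of four.

*Proof.* Put $g=\lambda/(1-\lambda)$, and let $\bar y_i$ be $y_i$ minus its mean over $\mathcal E$. Since $v_i\perp\mathbf 1$, equation (3) yields $\|\bar y_i\|\le\lambda\|\bar y_i+\gamma v_i\|$. Completing the square gives

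$$\|\bar y_i-\gamma c_1v_i\|\le\gamma c_2\|v_i\| \tag{13}$$

with $c_1=\lambda^2/(1-\lambda^2)$ and $c_2=\lambda/(1-\lambda^2)$. In item 2, we have $\bar y_i=\gamma Q(I-Q)^{-1}v_i$, where $Q(I-Q)^{-1}$ acts on $\mathbf 1^\perp$ and is symmetric with spectrum in $[0,g]$. In that case (13) holds with $c_1=c_2=g/2$.

The projector $C_i$ maps $\bar y_i$ to $w_i$ and fixes $v_i$. So (13) remains true with $w_i$ in place of $\bar y_i$. By (1) and (4),

$$\|\rho-(1+2\gamma c_1)f\|\le2\gamma c_2\|f\|.$$

Let $\alpha=2\gamma c_2/(1+2\gamma c_1)$. This number is below one, since $2\gamma(c_2-c_1)\le2\gamma\lambda/(1+\lambda)<1$. If $f=0$, then $\rho=0$. Otherwise the angle between $\rho$ and $f$ is acute and has sine at most $\alpha$. As $\Pi f=f$, we get

$$\|\Pi b\|^2=\|\Pi\rho\|^2\ge(1-\alpha^2)\|\rho\|^2.$$

Thus $R_{\rm cost}\le1/(1-\alpha^2)$. The two choices of $c_1,c_2$ give (11) and (12).

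For item 3, choose a set $\mathcal F\subset\mathcal E$ of edges that are used in bursts. Let $D$ be diagonal, with entries $\lambda$ on $\mathcal F$ and $0$ elsewhere, and set

$$u=(I-D)\mathbf 1,\qquad Q=D+\frac{uu^\top}{\mathbf 1^\top u}. \tag{14}$$

This matrix is entrywise positive, symmetric, stochastic, and positive semidefinite. By interlacing, its second eigenvalue is at most $\lambda$. If $v\perp\mathbf 1$, then $u^\top(I-D)^{-1}v=0$. Consequently, the solutions of $y=Q(y+v)$ are

$$y(e)=\text{const}+g_e\,v(e), \tag{15}$$

where $g_e=g$ on $\mathcal F$ and $g_e=0$ elsewhere.

Now take a consistently oriented ring, let $b=\mathbf 1$, and let $\mathcal F$ be an arc. Then $f=\phi\mathbf 1$ for a scalar $\phi$. Equations (3), (4), and (15) give

$$\rho_e=\phi\Big(1+\frac\gamma2(g_{e-1}+2g_e+g_{e+1})\Big),$$

and $\phi\ne0$ because $\Pi\rho=\mathbf 1$. All but four entries of $\rho/\phi$ equal $1$ or $1+2\gamma g$. If $n\to\infty$ and $|\mathcal F|/n\to1/(2+2\gamma g)$, then

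$$\frac{\|\rho\|^2}{\|\Pi\rho\|^2}=\frac{n\|\rho\|^2}{(\mathbf 1^\top\rho)^2}\longrightarrow\frac{(1+\gamma g)^2}{1+2\gamma g},$$

which is the right side of (12). ∎

### D. Opinion dynamics in social networks

Consider agents $0,\dots,2N$ on a path. The end agents are totally stubborn, with opinions $0$ and $1$. Every other agent has influence weights $W_{i,i-1}=p$ and $W_{i,i+1}=1-p$. For these weights, the gossip model in [1, Section III-C] performs

$$x_i\leftarrow x_i+W_{ij}(x_j-x_i)$$

when the directed edge $(i,j)$ is selected, and self-loops have no effect. Under independent uniform selection, the time-averages converge to the Friedkin–Johnsen equilibrium [1, Theorem 4].

**Proposition 2 (Reversal of opinions).** *There exist $p$ and round-robin schedules such that, as $N\to\infty$, the equilibrium opinion of agent $N$ tends to $0$ while its limiting time-average tends to $1$. For every $\lambda\in(0,1)$, the same holds for some $p$ and some fair schedules with $\|Q-\mathbf 1\mathbf 1^\top/|\mathcal E|\|\le\lambda$.*

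*Proof.* For $\tau>0$, let $\xi^\tau$ be the profile with end values $0$ and $1$ whose successive increments have ratio $\tau$. Then $\xi^\tau_N=1/(1+\tau^N)$. If $\tau<1$, both $\xi^\tau_{N-1}$ and $\xi^\tau_N$ tend to $1$. The equilibrium has $\tau=p/(1-p)$, so its middle value tends to $0$ whenever $p>1/2$.

For the round-robin case, take $p=3/5$ and let $(i,i+1)$ immediately follow $(i,i-1)$. Together these two steps perform

$$x_i\leftarrow(6x_i+9x_{i-1}+10x_{i+1})/25.$$

All these maps fix $\xi^{9/10}$. Over one round, the error at interior agents is multiplied by a substochastic matrix in which every agent has a path to a deficient row. This matrix is Schur stable [1, Lemma 2]. Hence all limit points of $x_N(k)$ lie in $[\xi^{9/10}_{N-1},\xi^{9/10}_N]$.

For the Markov case, use (14) with $\mathcal F=\{(i,i-1):0<i<2N\}$. Choose $p>1/2$ so close to $1/2$ that

$$\tau=\frac{p}{(1+gp)(1-p)}<1.$$

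The argument of Appendix A applies with the maximum norm on interior coordinates. Indeed, every update is nonexpansive, and a left-to-right sweep of $\mathcal F$ is a strict contraction that has positive probability.

The stationary conditional means thus satisfy $y_i=Q(y_i+v_i)$, where now $v_i(e)=W_{ij}(y_j(e)-y_i(e))$ for $e=(i,j)$, and $v_i$ vanishes on edges not leaving $i$. Summing gives $\mathbf 1^\top v_i=0$. By (15), $y_i(e)=\xi_i+g_ev_i(e)$ for some constants $\xi_i$, with $\xi_0=0$ and $\xi_{2N}=1$. Hence

$$v_i(e)=\frac{W_{ij}}{1+g_eW_{ij}}(\xi_j-\xi_i),\qquad e=(i,j).$$

The equations $\mathbf 1^\top v_i=0$ now give $\xi=\xi^\tau$. Every entry of $y_N$ lies in $[\xi^\tau_{N-1},\xi^\tau_N]$, and the limiting time-average is a mean of these entries. ∎

## IV. Concluding remarks

Equal edge frequencies do not suffice for time-averaging to recover the least-squares estimate. Under a repeated order, the worst loss grows quadratically with the degree and stays bounded in the size of the network. Our lower bounds concern the dynamics (2). Algorithms that store neighbors' values can converge to the exact solution under deterministic protocols [15].

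We have not determined the best constants in Proposition 1 or in (11). We also do not know whether the mean error ratio of a random fixed order, bounded linearly in $d$ in Remark 3, is bounded independently of $d$.

## Appendix A: Proof of Lemma 1

The matrix $P_e=I-\gamma a_ea_e^\top$ preserves $\mathbf 1^\perp$ and satisfies

$$\|P_ez\|^2=\|z\|^2-2\gamma(1-\gamma)(a_e^\top z)^2.$$

If a product containing every $P_e$ preserves the norm of $z$, then each factor fixes $z$, so $Az=0$. Such a product therefore has norm below one on $\mathbf 1^\perp$. By irreducibility, there is $k_0$ such that, from any current edge, the next $k_0$ selections contain every edge with positive probability. There are finitely many words of this length. Conditioning on successive blocks shows that the expected norm on $\mathbf 1^\perp$ of a product of $k$ consecutive factors decays exponentially in $k$.

We may assume that the chain is stationary and indexed by $\mathbb Z$. Almost sure statements then transfer to any initial law, since the stationary law is uniform. Following [11], define

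$$z(k)=\gamma\sum_{\ell<k}P_{\theta(k-1)}\cdots P_{\theta(\ell+1)}\,a_{\theta(\ell)}b_{\theta(\ell)}.$$

The series converges almost surely and in $L^1$, and it solves (2). The process $(\theta(k),z(k))$ is stationary and ergodic, also when the chain is periodic. Moreover, $x(k)-z(k)\to0$ almost surely. Put

$$y_i(e)=\mathbb E[z_i(0)\mid\theta(0)=e],\qquad f_e=b_e-\sum_iA_{ei}\,y_i(e).$$

By (2), $\mathbb E[z_i(1)\mid\theta(0)=e]=y_i(e)+\gamma v_i(e)$. Given $\theta(0)$, the variables $z(1)$ and $\theta(1)$ are independent, which proves (3). Summing the entries of (3) gives $\mathbf 1^\top v_i=0$, that is, $A^\top f=0$.

By Birkhoff's theorem, almost surely

$$\tilde x_i(k)\to\frac1{d_i}\sum_{e\in\mathcal E_i}\big(y_i(e)+\gamma v_i(e)\big)=\frac1{d_i}\sum_{e\in\mathcal E_i}y_i(e)=:\hat x_i .$$

This limit is linear in $b$. Finally, $w_i(e)=y_i(e)-\hat x_i$ on $\mathcal E_i$, so the definition of $f$ gives (4). ∎

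## Appendix B: Proof of Theorem 2

Put $\kappa=\cot(\pi/d)$, and assume without loss of generality that $\varepsilon<\beta^2\kappa^2$. Let $J$ be the $d\times d$ matrix in (6) associated with the shift $(Uw)_t=w_{t+1}$, $t\in\mathbb Z_d$. The map $\mathcal T$ in (8) is continuous on pairs formed by a complex orthogonal projector and a skew-Hermitian matrix.

*Step 1: A computation in dimension $d$.* For a nonzero real vector $q\perp\mathbf 1$, let $\Pi_q$ be the projector onto $\{\mathbf 1,q\}^\perp$, and define

$$\Phi(q)=\|q^\top\mathcal T(\Pi_q,2J)\|^2/\|q\|^2.$$

This function is continuous and invariant under scaling.

The vectors $c=(\cos(2\pi t/d))_t$ and $c'=(\sin(2\pi t/d))_t$ are orthogonal to $\mathbf 1$ and to each other. They have equal norms because $d\ge3$. The eigenvalues of $J$ give $2Jc=\kappa c'$ and $2Jc'=-\kappa c$. So for each nonzero $q$ in their span, there is $q'\perp q$ in that span with $\|q'\|=\|q\|$ and $2Jq'=-\kappa q$. Then $\Pi_qJ\Pi_qq'=0$, and (8) gives $\mathcal T(\Pi_q,2J)q'=\beta\kappa q$. Hence

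$$\Phi(q)\ge\beta^2\kappa^2\quad\text{for } 0\ne q\in\operatorname{span}\{c,c'\}. \tag{16}$$

Take a rational vector with distinct entries sufficiently close to $c$, subtract its first entry from all entries, and rescale. We obtain distinct integers $m_0=0,m_1,\dots,m_{d-1}$ with greatest common divisor one. With $\bar m$ their mean, the vector $q=m-\bar m\mathbf 1$ satisfies

$$\Phi(q)>\beta^2\kappa^2-\varepsilon/2. \tag{17}$$

*Step 2: The network.* The node set is $\{0,1\}\times\mathbb Z_N$. For $u\in\mathbb Z_N$ and $t\in\mathbb Z_d$, the edge $(u,t)$ goes from $(0,u)$ to $(1,u+m_t)$. For $N>2\max_t|m_t|$, this graph is simple and $d$-regular. It is connected, because $(0,u)$ and $(0,u+m_t)$ share a neighbor and the $m_t$ generate $\mathbb Z_N$.

Each round selects all edges with $t=0$, then all edges with $t=1$, and so on. Every node thus sees its edges in the cyclic order of $t$.

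*Step 3: Fourier decomposition.* The unitary Fourier transform in $u$ splits $A$, $K$, and $\Pi$ into blocks indexed by $\omega\in\frac{2\pi}N\mathbb Z\cap(-\pi,\pi]$. With $D_\omega=\operatorname{diag}(e^{\mathrm i\omega m_t})$, the blocks are

$$A_\omega=\begin{bmatrix}\mathbf 1&-D_\omega\mathbf 1\end{bmatrix},\qquad K_\omega=J+D_\omega JD_\omega^* .$$

The two terms of $K_\omega$ come from the two sides of the graph. For the second, note that the edges at $(1,u)$ are $(u-m_t,t)$. The block $\Pi_\omega$ projects onto $\{\mathbf 1,D_\omega\mathbf 1\}^\perp$, and the block of $T$ is $T_\omega=\mathcal T(\Pi_\omega,K_\omega)$. As functions of $\omega$, these matrices do not depend on $N$.

Let $\chi(\omega)=\sum_te^{\mathrm i\omega m_t}$. The eigenvalues of $A_\omega^*A_\omega$ are $d+|\chi(\omega)|$ and $\mu(\omega)=d-|\chi(\omega)|$. Since $m_0=0$ and the $m_t$ have greatest common divisor one,

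$$0<\mu(\omega)\le d-\operatorname{Re}\chi(\omega)\le\omega^2\|m\|^2/2\quad\text{for }0<|\omega|\le\pi. \tag{18}$$

For small $\omega\ne0$, put $\psi=\arg\chi(\omega)=\omega\bar m+O(\omega^2)$. An eigenvector for $\mu(\omega)$ is $(1,e^{-\mathrm i\psi})^\top$. Its image under $A_\omega$ is

$$\mathbf 1-e^{-\mathrm i\psi}D_\omega\mathbf 1=-\mathrm i\omega q+O(\omega^2).$$

Let $h_\omega$ be this image, normalized to unit length. The vectors $\mathbf 1$ and $h_\omega$ span the range of $A_\omega$. As $\omega\to0$, we therefore have

$$h_\omega h_\omega^*\to qq^\top/\|q\|^2,\qquad\Pi_\omega\to\Pi_q,\qquad K_\omega\to2J.$$

It follows that $\|h_\omega^*T_\omega\|^2\to\Phi(q)$. By (17) and the singular value decomposition of $A_\omega$, there is $\omega_0\in(0,\pi)$, independent of $N$, such that

$$\|A_\omega^\dagger T_\omega\|_F^2\ge\frac{\|h_\omega^*T_\omega\|^2}{\mu(\omega)}\ge\frac{\beta^2\kappa^2-\varepsilon/2}{\mu(\omega)}\quad\text{for }0<|\omega|\le\omega_0. \tag{19}$$

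*Step 4: Low frequencies dominate.* Let $\Sigma_N$ be the sum of $1/\mu(\omega)$ over the frequencies with $0<|\omega|\le\omega_0$. For large $N$, the term $\omega=2\pi/N$ and (18) give $\Sigma_N\ge N^2/(2\pi^2\|m\|^2)$. The nonzero eigenvalues of $L$ not counted in $\Sigma_N$ are bounded away from zero, uniformly in $N$. Hence $\operatorname{tr}L^\dagger=\Sigma_N+O(N)$. Equations (5) and (19) yield

$$\liminf_{N\to\infty}R_{\rm mse}\ge1+\beta^2\kappa^2-\varepsilon/2. \tag{20}$$

*Step 5: Other estimates.* Under a round-robin schedule, $\theta(k)$ determines the whole past. Thus $z_i(k)=y_i(\theta(k))$ in Appendix A, and the limit points of $x_i(k)$ are the numbers $y_i(e)$, $e\in\mathcal E_i$. Their mean is $\hat x_i$, and consecutive ones differ by $\gamma v_i(e)$. Every $\check x$ satisfying (9) therefore obeys $|\check x_i-\hat x_i|\le\gamma\sqrt d\,\|v_i\|$.

Taking the inner product of (7) with $f$ gives $\|f\|\le\|\Pi\eta\|/(1-\gamma)$. Consequently,

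$$\mathbb E\|\check x-\hat x\|^2\le2d\beta^2\,\mathbb E\|\Pi\eta\|^2\le2d^2\beta^2\sigma^2N.$$

This is $o(\sigma^2\operatorname{tr}L^\dagger)$, uniformly over $\check x$. The theorem follows from (20) and the triangle inequality in $L^2$. ∎
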